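# One Moving Recovery Window Synchronizes Every Lipschitz Network with Generic Constant Link Delays

Claude

*Autonomous unpublished manuscript*

### Minimal Window Time and Switching Cost

**Abstract.** A recovery window cancels the delayed input of a node until the old history has expired. We ask how many such windows must be open at once. The nodes are globally Lipschitz, all couplings have known positive constant delays, and the leader trajectory solves the uncontrolled network. An actuator controls the full state of one node and can be moved instantly. For every digraph, all internal delays and almost all link delays, one actuator achieves synchronization in finite time. Its schedule does not depend on the nonlinearities, the coupling strengths or the switching of links. Repeating the schedule with sufficiently strong proportional feedback, in place of cancellation, gives any prescribed exponential rate. The infimal total window time of such gain-independent schedules is the largest total delay of a family of vertex-disjoint cycles, and additional actuators do not reduce it. By contrast, equal delays on the complete digraph with $N$ nodes require at least $N-1$ actuators. For the complete digraph with independent delays uniform on $[1,2]$, the least number of windows in a gain-independent schedule with $k$ actuators is $\exp\bigl(N^2\ln(N/k)+O(N^2)\bigr)$ with high probability. The lower bounds hold for arbitrary control laws.

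## 1. Introduction

An impulse can correct the state of a delayed system, but it cannot correct the history. Wang [1] deals with this by following each impulse with a recovery window, during which continuous feedback cancels the delayed error channel. The window is opened at every follower simultaneously. In a physically coupled network this appears unavoidable, since a node that has recovered is disturbed again by neighbors that have not. We therefore ask the basic question of pinning control for this design: how many nodes must be controlled at the same time?

Existing ways of using few actuators rely on the gains or on the graph. Static pinning needs diffusive coupling that dominates the node dynamics [2], also in its recent event-triggered impulsive form [3]. Node-to-node pinning moves one controller quickly relative to the dynamics [4]. Feedback vertex set control has no gain restriction, but places an actuator on every directed cycle [5, 6]. Table 1 compares these approaches with ours.

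**Table 1.** Actuator requirements of representative methods.

| Method | Network | Nodes controlled at once | Main requirement |
|---|---|---|---|
| Recovery window [1] | Time-varying internal delay | All | Gain-dependent inequalities |
| Static pinning [2, 3] | Diffusive, undelayed coupling | One or more | Strong coupling |
| Node-to-node pinning [4] | Diffusive, undelayed coupling | One | Switching fast relative to the dynamics |
| Feedback vertex set [5, 6] | Dissipative, undelayed | Enough to meet every cycle | No gain restriction |
| This paper | Constant positive delays | One | Generic link delays; no gain restriction |

Our mechanism is the arithmetic of the delays. The period of the actuator is chosen so that every error traveling through the network eventually arrives at a node while the actuator is there. The idea of aligning delays modulo a period comes from interference alignment in wireless communication [7, 8]. Incommensurate lengths are also known to help in linear wave and transport networks [9, 10], and our way of tracking errors resembles the search for an invisible intruder on a graph [11]. We know of no earlier use of delay alignment to control nonlinear networks.

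The paper makes three contributions.

1. For generic constant link delays, one actuator with one fixed schedule synchronizes every Lipschitz network on the graph in finite time. Its total window time is arbitrarily close to the infimum over all gain-independent schedules, which we compute exactly (Theorem 3.2).
2. Two actuators suffice for generic reciprocal delays (Theorem 3.4). With rationally independent delays and network-wide impulses, one window at a time suffices even under arbitrary instantaneous Lipschitz coupling (Proposition 3.5).
3. For random delays on the complete digraph, we determine the logarithm of the least number of windows to leading order whenever $k=o(N)$ (Theorem 3.6). The proof shows that every gain-independent schedule with few actuators, periodic or not, forces an approximate alignment.

Section 2 sets up the model and two basic lemmas. Section 3 contains the results and an example. Section 4 lists what remains open.

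## 2. Recovery-Window Framework

### 2.1. Source Problem

In [1], heterogeneous followers with an internal delay track a leader. A feedforward term compensates the parameter mismatch, so that zero error is invariant. Impulses and recovery windows then reduce the error.

We keep this invariance as an assumption and do not count any open-loop mismatch compensation as an actuator. We add delayed physical couplings and limit the number of nodes that receive feedback. Unlike [1], we take the delays to be constant and include no execution delay.

### 2.2. Proposed Problem

Let $G=(V,E)$ be a finite digraph with $V=\{1,\dots,N\}$ and $E\ne\emptyset$. Loops and parallel arcs are allowed. Each arc $a:j\to i$ has a constant delay $h_a>0$. Loops represent internal delays, and the other arcs are called *links*. Put $\underline h=\min_a h_a$ and $\bar h=\max_a h_a$. We write $\{x\}$ for the fractional part of $x$ and $\langle x\rangle$ for its distance to $\mathbb Z$.

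The followers $x_i\in\mathbb R^{n_i}$ satisfy

$$
\dot x_i(t)=F_i\bigl(t,x_i(t),(x_j(t-h_a))_{a:j\to i}\bigr)+u_i(t). \tag{1}
$$

**Assumption 2.1.** Each $F_i$ is measurable in $t$, and for some $L$,

$$
|F_i(t,x,(y_a))-F_i(t,x',(y'_a))|\le L\Bigl(|x-x'|+\sum_a|y_a-y'_a|\Bigr).
$$

The leader $s=(s_1,\dots,s_N)$ solves (1) with $u=0$ for $t\ge0$. Initial histories are bounded and measurable.

The dependence on $t$ allows arbitrary switching among subgraphs of $G$. Set $e_i=x_i-s_i$ and $\|e_t\|=\max_i\sup_{t-\bar h\le r\le t}|e_i(r)|$.

A *schedule* is a family $\mathcal W=(W_i)_{i\in V}$ in which each $W_i$ is a finite union of bounded intervals $[b,c)\subset[0,\infty)$. The components of $W_i$ are the *windows* of node $i$, and the components of $[0,\infty)\setminus W_i$ are its *gaps*. The schedule *uses $k$ actuators* if no instant belongs to more than $k$ of the sets $W_i$. Let $M$ be the total number of windows and $|\mathcal W|$ their total length.

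A control is *supported on* $\mathcal W$ if each node follows (1) with $u_i=0$ on its gaps. During a window the state may follow any bounded measurable path, and it may be released at any value.

We use two particular laws. The *recovery law* applies an impulse that sets $e_i=0$ when a window opens. During the window it applies

$$
u_i=F_i\bigl(t,s_i,(s_j(t-h_a))\bigr)-F_i\bigl(t,s_i,(x_j(t-h_a))\bigr), \tag{2}
$$

which holds $e_i$ at zero. The *proportional law* applies $u_i=-\gamma e_i$ during windows. It needs neither impulses nor a model.

Fix $G$ and the delays. A schedule is *gain-independent* if, for every network satisfying Assumption 2.1 and every history with $\|e_0\|>0$, some control supported on it gives $\|e_T\|<\|e_0\|$ for some $T$. Our lower bounds use only this weak property. Our constructions have the stronger property defined next.

### 2.3. Trails and Erasing Schedules

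A *trail* consists of nodes $i_0,\dots,i_m$ and closed intervals $[b_q,c_q]$, possibly single points, such that:

- $b_0\le0$;
- $[b_q,c_q]\cap W_{i_q}=\emptyset$ for all $q$;
- for $q<m$, $b_{q+1}=c_q+h_a$ for some arc $a:i_q\to i_{q+1}$.

The trail *ends* at node $i_m$ at time $c_m$. It describes an error that stays at nodes and hops along arcs without meeting a window. A schedule is *erasing at time $T$* if no trail ends at a time $\ge T$.

**Lemma 2.2.** *Let $\mathcal W$ be erasing at time $T$, and let Assumption 2.1 hold.*

*(i) The recovery law gives $e(t)=0$ for all $t\ge T$. In particular, $\mathcal W$ is gain-independent.*

*(ii) Choose $T_1$ so that $T_1-\bar h$ exceeds $T$ and all window endpoints, and repeat $\mathcal W$ with period $T_1$. For every $\nu>0$ there are $\gamma$ and $C$, depending on the dynamics only through $L$, such that the proportional law gives $\|e_t\|\le Ce^{-\nu t}\|e_0\|$.*

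*Proof.* Consider locally bounded measurable functions $z_i\ge0$ that vanish on $W_i$ and at the right endpoint of each window. Suppose that on each gap they are absolutely continuous and satisfy

$$
\dot z_i(t)\le Lz_i(t)+L\sum_{a:j\to i}z_j(t-h_a). \tag{3}
$$

We claim that if $z_i(t)>0$, then a trail ends at node $i$ at time $t$.

For $t\le0$, take the interval $[t,t]$. For $t>0$, let $c$ be the left endpoint of the gap containing $t$. If $c=0$, take $[0,t]$. Otherwise $z_i(c)=0$, so Gronwall's inequality gives $t'\in(c,t)$ and an arc $a:j\to i$ with $z_j(t'-h_a)>0$. By induction in time steps of length $\underline h$, a trail ends at $j$ at time $t'-h_a$. Append $[t',t]$ to it. This proves the claim, and (i) follows with $z_i=|e_i|$.

For (ii), let $z^\gamma$ solve

$$
\dot z_i=(L-\gamma\mathbf 1_{W_i})z_i+L\sum_{a:j\to i}z_j(t-h_a),\qquad z_i=1\text{ on }[-\bar h,0].
$$

By the method of steps, $z^\gamma$ is continuous, nonnegative and nonincreasing in $\gamma\ge0$. The same comparison gives $|e_i(t)|\le z_i^\gamma(t)\|e_0\|$ on $[0,T_1]$.

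Let $z$ be the pointwise limit as $\gamma\to\infty$. Variation of constants gives $z_i=0$ on $(b,c]$ for each window $[b,c)$. Dominated convergence in the integral equation gives (3) on the gaps. After setting $z_i=0$ at the finitely many opening instants, the claim shows that $z=0$ on $[T_1-\bar h,T_1]$.

By Dini's theorem, the convergence is uniform on this interval. Hence $\|e_{T_1}\|\le e^{-\nu T_1}\|e_0\|$ for large $\gamma$. Iterate this estimate and use $z^\gamma\le z^0$ within each period. ∎

### 2.4. A Test Network

All lower bounds come from the scalar network

$$
\dot e_i(t)=\lambda\sum_{a:j\to i}|e_j(t-h_a)|+u_i(t),\qquad e_i=1\text{ on }[-\bar h,0], \tag{4}
$$

with $\lambda>0$ and leader $s=0$. A control is *contracting* if $\|e_T\|<1$ for some $T$. It may be designed with full knowledge of (4).

Define the *cyclic memory*

$$
H=\max\Bigl\{\sum_{a\in E'}h_a:\ E'\text{ is a union of vertex-disjoint directed cycles}\Bigr\}. \tag{5}
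$$

Loops count as cycles, and the empty union is allowed.

**Lemma 2.3.** *Suppose a contracting control of (4) is supported on a schedule with $M$ windows and $k$ actuators.*

*(i) We have $|\mathcal W|+2M/\lambda\ge H$.*

*(ii) If all delays equal $h$ and every node has more than $k$ distinct out-neighbors, then $M\ge\lambda h/2$. A node with a loop counts as its own out-neighbor.*

*Proof.* Let $f_i(t)=1$ if $t<0$, or if $t\in[0,T]\setminus W_i$ and $|e_i(t)|\ge1$. Let $f_i(t)=0$ otherwise. Thus $f_i=0$ on $[T-\bar h,\infty)$.

Let $R_i$ be the set of $t\in[0,T]\setminus W_i$ at which $|e_i(t)|<1$ but $f_j(t-h_a)=1$ for some arc $a:j\to i$. On each gap $e_i$ is nondecreasing, and $\dot e_i\ge\lambda$ almost everywhere on $R_i$. So $R_i$ meets each gap in measure at most $2/\lambda$. It does not meet a gap that starts at $0$. With $v_i=\mathbf 1_{W_i\cup R_i}$, we obtain

$$
f_j(t-h_a)\le f_i(t)+v_i(t)\quad(a:j\to i,\ t\in\mathbb R),\qquad \sum_i\operatorname{meas}R_i\le\frac{2M}{\lambda}. \tag{6}
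$$

Let $E'\subseteq E$ have equal in-degree and out-degree $d_i$ at each node $i$. Define

$$
Q(t)=\sum_{(a:j\to i)\in E'}\int_{t-h_a}^tf_j(r)\,dr .
$$

Then $Q(0)=\sum_{a\in E'}h_a$ and $Q(t)=0$ for $t\ge T$. The degree condition and (6) give, almost everywhere,

$$
\dot Q(t)=\sum_{(a:j\to i)\in E'}\bigl[f_i(t)-f_j(t-h_a)\bigr]\ge-\sum_id_iv_i(t). \tag{7}
$$

For a maximizer in (5) we have $d_i\le1$, and integration proves (i).

For (ii), put $f=\max_if_i$. If $f(t-h)=1$ and $f(t)=0$, then (6) gives $v_i(t)=1$ for more than $k$ nodes, so $t\in\bigcup_iR_i$. Therefore $h=\int_{\mathbb R}[f(t-h)-f(t)]\,dt\le2M/\lambda$. ∎

A gain-independent schedule must work for every $\lambda$, so it satisfies $|\mathcal W|\ge H$. With equal delays on the complete digraph it needs at least $N-1$ actuators, and $N$ if every node also has a loop.

## 3. Synchronization by Delay Alignment

### 3.1. Key Idea: Aligned Windows

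Give each node a phase that restarts when its slot in a periodic timetable begins. An error that stays at a node gains phase. We arrange that it also gains phase along every arc, but by too little to jump over the next slot. It then cannot complete a full turn.

Fix $0<p<\Theta$, numbers $\alpha_i\ge0$, and slot widths $w_i\in(0,1]$ with $\sum_iw_i\le k$. Put $\kappa_i=w_1+\dots+w_{i-1}$ and define

$$
\begin{gathered}
\theta_i(t)=\{t/p-\kappa_i\},\qquad y_i(t)=t-\alpha_i-\Theta\,\theta_i(t),\\
W_i=\bigl\{t:\ \theta_i(t)<w_i,\ \ 0<y_i(t)\le\Theta\bigr\}.
\end{gathered} \tag{8}
$$

The condition on $y_i$ trims the slots at the beginning and end of the run.

**Lemma 3.1.** *Suppose that for every arc $a:j\to i$ there is $\delta_a\in[0,w_i]$ with*

$$
h_a/p\equiv\kappa_i-\kappa_j+\delta_a\pmod 1,\qquad h_a\le\alpha_i-\alpha_j+\Theta\delta_a. \tag{9}
$$

*Then (8) uses $k$ actuators and is erasing at time $\max_i\alpha_i+\Theta$. Moreover,*

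$$
M\le N(2\Theta/p+2),\qquad |\mathcal W|\le p\lceil\Theta/p\rceil\sum_iw_i .
$$

*Proof.* The function $y_i$ is right-continuous. It jumps up by $\Theta$ at the zeros of $\theta_i$ and decreases strictly between them. Hence $W_i$ has at most one half-open interval in each period. It lies in $(\alpha_i,\alpha_i+2\Theta)$, which gives the bound on $M$.

At the instants with a given phase, the values of $y_i$ form an arithmetic progression with step $p$. At most $\lceil\Theta/p\rceil$ of them lie in $(0,\Theta]$. Integrating over the phase gives the bound on $|\mathcal W|$.

If $t\in W_i$, then $t/p+\mathbb Z$ meets $[\kappa_i,\kappa_i+w_i)$. These are disjoint subintervals of $[0,k)$, so at most $k$ windows are open at once.

We now show that $y_{i_q}\le0$ on every interval $[b_q,c_q]$ of a trail. The inequality holds at $b_0$ because $b_0\le0$. During a stay, $y_i$ can become positive only by a jump. At such a jump $\theta_i=0$ and $0<y_i\le\Theta$, so the instant lies in $W_i$, which a trail avoids.

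Consider a hop along $a:j\to i$ from time $c$ to $b=c+h_a$, with $y_j(c)\le0$. By (9), $\theta_i(b)\equiv\theta_j(c)+\delta_a\pmod1$. If $\theta_j(c)+\delta_a<1$, then

$$
y_i(b)=y_j(c)+h_a-\alpha_i+\alpha_j-\Theta\delta_a\le0 .
$$

Otherwise $\theta_i(b)=\theta_j(c)+\delta_a-1<w_i$, and the same computation gives $y_i(b)\le\Theta$. Since $b\notin W_i$, we again have $y_i(b)\le0$.

A trail ending at node $i$ at time $t$ therefore satisfies $t\le\alpha_i+\Theta\theta_i(t)<\alpha_i+\Theta$. ∎

### 3.2. Main Theorem

Call the link delays *generic* if no nontrivial rational combination of them lies in the rational span of the loop delays. For any fixed loop delays, equal or not, this excludes only countably many hyperplanes.

We use two classical results.

- *Kronecker's theorem* [12, Ch. XXIII]. Let $\psi$ be a homomorphism from the additive group generated by the delays to $\mathbb R/\mathbb Z$. For each $\eta>0$ there are arbitrarily large $\omega$ with $\langle\omega h_a-\psi(h_a)\rangle<\eta$ for all $a$. This is the usual statement applied to a $\mathbb Z$-basis of the group.
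- *Assignment duality* [13, Ch. 17]. If $c_{ij}\in\mathbb R\cup\{-\infty\}$ and the diagonal is finite, then $\max_\pi\sum_ic_{i\pi(i)}$ over permutations equals the minimum of $\sum_i(\beta_i-\alpha_i)$ subject to $\beta_i-\alpha_j\ge c_{ij}$.

**Theorem 3.2.** *Let $G$ be any digraph with positive constant delays whose link delays are generic. For every $\varepsilon>0$ there is a schedule with one actuator, depending only on $G$, the delays and $\varepsilon$, with the following properties.*

*(i) There is a time $T$ such that, for every network satisfying Assumption 2.1 and every history, the recovery law gives $e(t)=0$ for $t\ge T$. If $G$ is strongly connected, then $T\le2H+\varepsilon$.*

*(ii) Repeated periodically, the schedule gives global exponential synchronization at any prescribed rate under the proportional law with sufficiently large $\gamma$.*

*(iii) Its total window time is at most $H+\varepsilon$. Every gain-independent schedule, with any number of actuators, has total window time at least $H$.*

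*The same schedule keeps properties (i) and (ii) under all sufficiently small constant perturbations of the delays.*

*Proof.* Let $c_{ij}$ be the largest delay of an arc $j\to i$. If there is no such arc, put $c_{ij}=0$ for $i=j$ and $c_{ij}=-\infty$ otherwise. The assignment maximum is then $H$.

Take optimal dual variables with $\min_i\alpha_i=0$, and set $\ell_i=\beta_i-\alpha_i$. Then

$$
\ell_i\ge0,\qquad\sum_i\ell_i=H,\qquad h_a\le\alpha_i-\alpha_j+\ell_i\quad(a:j\to i). \tag{10}
$$

Put $\eta=\varepsilon/(4N)$, $\Theta=H+2N\eta$ and $w_i=(\ell_i+2\eta)/\Theta$, so that $\sum_iw_i=1$. Define target values

$$
\delta_a^*=
\begin{cases}
(\ell_i+\eta)/\Theta,&a:j\to i\text{ a link},\\[1mm]
(1+\eta/\bar h)\,h_a/\Theta,&a\text{ a loop}.
\end{cases}
$$

For a loop at $i$, (10) gives $h_a\le\ell_i$. In both cases, therefore,

$$
0<\delta_a^*<w_i,\qquad h_a<\alpha_i-\alpha_j+\Theta\delta_a^*. \tag{11}
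$$

On the rational span of the loop delays, let $\psi(x)=(1+\eta/\bar h)x/\Theta$. By genericity, $\psi$ extends $\mathbb Q$-linearly so that $\psi(h_a)=\kappa_i-\kappa_j+\delta_a^*$ for every link. This identity also holds for loops.

Reduce $\psi$ modulo $1$ and apply Kronecker's theorem. We obtain $p=1/\omega<\varepsilon/2$ for which the congruences in (9) hold with numbers $\delta_a$ so close to $\delta_a^*$ that (11) remains true.

By Lemma 3.1, the schedule (8) uses one actuator and is erasing at $T=\max_i\alpha_i+\Theta$. It has $|\mathcal W|\le\Theta+p\le H+\varepsilon$. Since the inequalities in (11) are strict, it remains erasing at $T$ for nearby delays. Lemma 2.2 gives the synchronization claims, and Lemma 2.3(i) gives the lower bound in (iii).

Finally, (10) implies $\alpha_j\le\alpha_i+\ell_i$ along each arc $j\to i$. If $G$ is strongly connected, follow a simple path from $j$ to a node where $\alpha$ vanishes. This gives $\alpha_j\le H$, so $T\le2H+\varepsilon$. ∎

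**Remark 3.3 (Designed delays).** If delays can be lengthened by buffers, no genericity is needed and the period can be chosen freely. Given $p>0$, take $w_i=1/N$ and $\alpha_i=0$. Lengthen each delay by less than $p$ so that the congruence in (9) holds with $\delta_a=1/N$. Lemma 3.1 then applies with $\Theta=N(\bar h+p)$, where $\bar h$ is the original maximum. For $p=\bar h$, one actuator needs at most $4N^2+2N$ windows.

### 3.3. Dependent Delays and Instantaneous Coupling

Physical links often have the same delay in both directions, which violates genericity. The next theorem applies to every delay vector.

Consider walks that may traverse arcs in either direction. The *signed delay* of such a walk counts $h_a$ for a forward traversal and $-h_a$ for a backward one. Two nodes are *tied* if a walk of signed delay zero joins them. This is an equivalence relation.

**Theorem 3.4.** *For arbitrary positive constant delays, let $m_*$ be the size of the largest class of tied nodes. There is an erasing schedule with $m_*+1$ actuators.*

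*In particular, two actuators suffice if the links come in opposite pairs of equal delay and the delays of the pairs are generic.*

*Proof.* Weak components can be treated one after another, so assume $G$ is weakly connected. Let $\Gamma\subset\mathbb R$ be the group of signed delays of closed walks. Let $\pi_i$ be the signed delay of a fixed walk from node $1$ to node $i$. Then $h_a\in\pi_i-\pi_j+\Gamma$ for each arc $a:j\to i$. Nodes $i$ and $j$ are tied exactly when $\pi_i-\pi_j\in\Gamma$.

Characters separate the points of the abstract abelian group $\mathbb R/\Gamma$. Also, every nonzero element of $\mathbb R/\mathbb Z$ has a multiple at distance at least $1/3$ from zero. Using one character for each untied pair, we obtain a homomorphism $\psi:\mathbb R\to(\mathbb R/\mathbb Z)^l$ that vanishes on $\Gamma$ and has the following property. The points $\chi_i=\psi(\pi_i)$ of untied nodes are at distance at least $1/3$ in the maximum metric.

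Choose points $\zeta_1,\dots,\zeta_K$ such that each point of the torus is within $1/20$ of one of them. Put $T=2K\bar h$ and $n=\lceil T/\underline h\rceil$. Since $\psi(h_a)=\chi_i-\chi_j$, Kronecker's theorem gives $\omega\in\mathbb R^l$ such that each $\omega h_a$ is within $1/(40n)$ of $\chi_i-\chi_j$. Call $\omega t-\chi_i$ the *label* of node $i$ at time $t$.

Divide $[0,T)$ into $K$ epochs of length $2\bar h$. In epoch $m$, open a window at every node whose label is at distance less than $1/8$ from $\zeta_m$, including the left endpoints of these time intervals. Nodes selected at the same instant have points $\chi_i$ within $1/4$ of each other, so they are tied. This uses $m_*$ actuators.

One more actuator visits all nodes cyclically on $[0,T)$. Its period $p$ is chosen with $(n+1)p|\omega|_\infty\le1/40$.

Suppose a trail ends at a time $\ge T$. Within $[0,T)$ it makes at most $n$ hops, and each stay lasts at most $p$. Its label therefore moves by at most $1/20$ in total, and remains within $1/10$ of some $\zeta_m$. Since a hop takes at most $\bar h$, the trail is at a node at some instant of epoch $m$. That instant lies in a window, a contradiction.

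In the reciprocal case, a walk of signed delay zero traverses each pair of links an even number of times. Such a walk is closed, so $m_*=1$. ∎

The controller in [1] can apply an impulse to all nodes at once. With that resource, instantaneous coupling can be included.

**Proposition 3.5.** *Let each $F_i$ also depend on the full current state $x(t)$, with a uniform Lipschitz constant. Suppose all delays, including those of loops, are linearly independent over $\mathbb Q$. If impulses may reset all errors simultaneously, then one window at a time achieves finite-time synchronization, with timing independent of the dynamics.*

*Proof.* Number the arcs $1,\dots,d$. By Kronecker's theorem, choose $p$ so that $\delta_a=\{h_a/p\}$ satisfies $0<\delta_1<1/2$ and $0<\delta_{a+1}<\delta_a/2$. Put $\theta(t)=\{t/p\}$ and reset all errors whenever $\theta=0$.

For each arc $a:j\to i$, hold $e_i$ at zero while $\theta\in[\delta_a/2,\delta_a)$. Hold $e_j$ at zero while $\theta\in[1-\delta_a,1-\delta_a/2)$. Holding is done by resetting the node and canceling all of its incoming error terms. These $2d$ phase intervals are disjoint.

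We claim that $e(t)=0$ whenever $t\ge m(\bar h+p)$ and $\theta(t)<m\delta_d$. This is vacuous for $m=0$. Let $t$ satisfy the conditions for $m+1$, and let $t'$ lie between the last reset and $t$. For each arc $a:j\to i$ there are three cases.

- If $\theta(t')\ge\delta_a$, then $e_j(t'-h_a)=0$ by induction.
- If $\theta(t')<\delta_a/2$, then node $j$ was held at time $t'-h_a$.
- Otherwise node $i$ is held at time $t'$.

So since the last reset, no node that is not held has received a nonzero delayed error. Gronwall's inequality gives $e(t)=0$. Taking $m\ge1/\delta_d$ completes the proof. ∎

### 3.4. Switching Cost

Kronecker's theorem may return a very short period. For random delays, no other design avoids this cost.

**Theorem 3.6.** *Let $G$ be the complete loopless digraph on $N\ge3$ nodes, with independent delays uniform on $[1,2]$, and let $1\le k\le N$. There are absolute constants $c,C>0$ such that the following hold with probability tending to one as $N\to\infty$, uniformly in $k$.*

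*(i) There is a schedule with $k$ actuators and at most $(CN/k)^{N^2}$ windows that is erasing at time $4N/k$.*

*(ii) For every $\lambda>0$, every contracting control of (4) with $k$ actuators has*

$$
M\ge\min\Bigl\{\lambda N/12,\ (cN/k)^{(N-1)(N-2)}\Bigr\}.
$$

*Consequently, the least number $M^*$ of windows in a gain-independent schedule with $k$ actuators satisfies*

$$
\ln M^*=N^2\ln(N/k)+O(N^2).
$$

*Proof.* Write $h_{ij}$ for the delay of $j\to i$. Put $d=N(N-1)$ and $D=(N-1)(N-2)$.

**Upper bound.** In Lemma 3.1 take $w_i=k/N$, $\alpha_i=0$ and $\Theta=4N/k$. Put $\xi=k/(2N)$. It suffices to find $\omega=1/p\ge1$ for which every $\delta_a$ lies in $[\xi,2\xi]$. This requires each $\omega h_a$ to lie in a prescribed interval $A_a\subset\mathbb R/\mathbb Z$ of length $\xi$.

Let $X=(2/\xi)^d$, and let $Z$ count the primes $\omega\in[X,2X]$ with this property. Each prime succeeds with probability $\xi^d$. The number of these primes is of order $X/\ln X$ [12, Ch. XXII], so $\mathbb EZ$ is of order $2^d/\ln X$ and tends to infinity.

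For distinct primes $\omega,\omega'\ge X$, Parseval's identity and the bound $|\widehat{\mathbf 1}_{A_a}(m)|\le1/(\pi|m|)$ give

$$
\mathbb P(\omega h_a\in A_a,\ \omega'h_a\in A_a)=\sum_{m\in\mathbb Z}\widehat{\mathbf 1}_{A_a}(m\omega')\,\widehat{\mathbf 1}_{A_a}(-m\omega)\le\xi^2+X^{-2}.
$$

Since $\xi X\ge2^d$, Chebyshev's inequality yields

$$
\mathbb P(Z=0)\le1/\mathbb EZ+(1+4^{-d})^d-1\longrightarrow0 .
$$

The resulting schedule has at most $18N^2X$ windows. This proves (i).

**Lower bound.** Put $\Lambda=N/(6k)$, $C_1=400\cdot201^2\,\mathrm e$ and $M_0=(\Lambda/(2C_1))^D$. We prove (ii) with $c=1/(12C_1)$. Since $M\ge1$, we may assume $\Lambda\ge2C_1$.

Consider a contracting control with $M\le\lambda N/12$, and take $f_i,v_i$ from the proof of Lemma 2.3. On any interval $I$ of length $\Lambda$,

$$
\sum_i\int_Iv_i\le k\Lambda+2M/\lambda\le N/3. \tag{12}
$$

Steps 1 to 3 hold for arbitrary delays in $[1,2]$.

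*Step 1: a long interval on which the memory is partly erased.* Use $Q$ with $E'=E$, and put $S=Q(0)\ge d$. Let $t_0$ be the last time at which $Q=2S/3$, and let $I=[t_0,t_0+\Lambda]$. By (7) and (12), $Q$ falls by at most $d/3$ on $I$. Hence

$$
S/3\le Q(t)\le2S/3\qquad(t\in I). \tag{13}
$$

*Step 2: the delays of triangles are almost periods.* Put $\phi_i=f_i\mathbf 1_I$ and $\Delta_{ij}=\|\phi_i-\phi_j(\cdot-h_{ij})\|_{L^1}$.

By (6), the positive part of $\phi_j(\cdot-h_{ij})-\phi_i$ is at most $v_i$ on $I$. Outside $I$ its integral is at most $2$. Thus

$$
\Delta_{ij}\le2\int_Iv_i+4+\|\phi_i\|_{L^1}-\|\phi_j\|_{L^1}.
$$

The last two terms cancel in the sum over all arcs, so (12) gives $\sum_{i\ne j}\Delta_{ij}\le5d$. Some node $o$ therefore satisfies

$$
\sum_{j\ne o}(\Delta_{jo}+\Delta_{oj})\le10(N-1).
$$

Write $\phi=\phi_o$ and $\rho(r)=\|\phi-\phi(\cdot-r)\|_{L^1}$. The function $\rho$ is subadditive. For each of the $D$ ordered pairs of distinct nodes $i,j\ne o$, let $g_{ij}=h_{jo}+h_{ij}+h_{oi}$. The triangle inequality gives $\rho(g_{ij})\le\Delta_{jo}+\Delta_{ij}+\Delta_{oi}$. Hence

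$$
\sum_{i,j}\rho(g_{ij})\le10D+5d\le25D. \tag{14}
$$

On the other hand, $\rho$ is large on average. Since $\phi\in\{0,1\}$, (13) gives, for $t\in[t_0+2,t_0+\Lambda]$,

$$
\frac d3\le|S\phi(t)-Q(t)|\le(N-1)\sum_j\int_0^2|\phi(t)-\phi_j(t-r)|\,dr .
$$

Integrate in $t$ and use $\|\phi-\phi_j(\cdot-r)\|_{L^1}\le\rho(r+h_{jo})+\Delta_{jo}$, with the convention $h_{oo}=\Delta_{oo}=0$. This yields

$$
\int_0^4\rho(r)\,dr\ge\frac{\Lambda-2}{3}-20\ge\frac\Lambda4. \tag{15}
$$

Finally, $e_o$ is monotone on each gap, so $\phi$ is the indicator of at most $2M+1$ intervals. Thus $\rho(r)\le J|r|$ with $J=4M+2$.

*Step 3: a common resonant frequency.* We use the Fourier relation between almost periods and frequencies that is familiar from additive combinatorics [14, Ch. 4].

Let $d\mu=2|\widehat\phi(\omega)|^2d\omega$ on $(0,\infty)$. Its total mass is at most $\Lambda$. Because $\phi$ is an indicator, Plancherel's theorem gives

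$$
\rho(r)=\int4\sin^2(\pi\omega r)\,d\mu(\omega).
$$

The integral $\int_0^44\sin^2(\pi\omega r)\,dr$ is at most $0.09$ for $\omega\le0.01$, and at most $16$ for every $\omega$. So (15) gives $\mu([0.01,\infty))\ge\Lambda/100$.

For $\omega\ge J$, the mean of $4\sin^2(\pi\omega r)$ over $r\in[0,1/J]$ is at least $1$. Hence $\mu([J,\infty))\le J\int_0^{1/J}\rho\le1/2$. It follows that

$$
\mu([0.01,J])\ge\Lambda/200. \tag{16}
$$

Let $0<y\le1/2$ and $m=\lceil1/y\rceil$. If $\langle x\rangle\ge y$, summing a geometric series gives $m^{-1}\sum_{n=1}^m4\sin^2(\pi nx)\ge1$. By subadditivity, for any $g$,

$$
\mu\{\omega:\langle\omega g\rangle\ge y\}\le\frac1m\sum_{n=1}^m\rho(ng)\le\frac{2\rho(g)}y. \tag{17}
$$

Choose $\omega$ according to the normalized restriction of $\mu$ to $[0.01,J]$, and independently choose $(i,j)$ uniformly. By (14), (16) and (17), the probability that $\Lambda\langle\omega g_{ij}\rangle\ge z$ is at most $10^4/z$ for every $z>0$. The mean of its square root is therefore at most $\int_0^\infty\min\{1,10^4/v^2\}\,dv=200$. So some $\omega\in[0.01,J]$ satisfies

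$$
\sum_{i,j}\sqrt{\Lambda\langle\omega g_{ij}\rangle}\le200D. \tag{18}
$$

*Step 4: such a frequency is unlikely.* Suppose also that $M\le M_0$, so $J\le6M_0$. Round $\omega$ up to a multiple of $1/(6\Lambda)$. Since $g_{ij}\le6$, (18) then holds with $201D$ on the right. There are at most $42\Lambda M_0$ possible rounded values.

Fix $o$ and one such value $\omega\ge0.01$. Conditional on the delays of the arcs incident to $o$, the $g_{ij}$ are independent and uniform on intervals of length one. Each $\langle\omega g_{ij}\rangle$ has density at most $2\lceil\omega\rceil/\omega\le200$. Therefore

$$
\mathbb E\exp\Bigl(-\tfrac1{201}\sqrt{\Lambda\langle\omega g_{ij}\rangle}\Bigr)\le\frac{400\cdot201^2}{\Lambda}.
$$

By Markov's inequality, the rounded form of (18) has probability at most $(C_1/\Lambda)^D$. A union bound over $o$ and $\omega$ gives at most

$$
42N\Lambda M_0\,(C_1/\Lambda)^D\le7N^22^{-D}.
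$$

This exceptional event depends on neither the control nor $\lambda$, which proves (ii). Letting $\lambda\to\infty$ and combining with (i) gives the formula for $M^*$. ∎

**Remark 3.7.** The two terms in Theorem 3.6(ii) correspond to two mechanisms. The first is fast switching. For $\lambda\ge1$, cyclic resets with period $1/(2\lambda N)$ keep the errors of (4) at most $3/2$ during the first period and at most $3/4$ afterwards. They contract the network with $O(\lambda N^2)$ windows. The second is alignment, whose cost does not depend on $\lambda$. For a large dense network with random delays that cost is prohibitive. Remark 3.3 reduces it to $O(N^2)$ when the delays can be adjusted.

### 3.5. Numerical Verification

**Example 3.1.** Consider the complete digraph with loops on three nodes, with delays

$$
(h_{ij})=\begin{pmatrix}1.0&0.9&1.1\\1.1&1.0&0.9\\0.9&1.1&1.0\end{pmatrix}.
$$

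The cycle $1\to2\to3\to1$ gives $H=3.3$. Choose $p=0.3$, $w_i=1/3$, $\alpha_i=0$ and $\Theta=3.3$, so that each slot lasts $0.1$.

Every entry satisfies $h_{ij}\equiv0.1(i-j)+0.1\pmod{0.3}$. Thus (9) holds exactly, with $\delta_a=1/3$ and $h_a\le1.1=\Theta\delta_a$.

By Lemmas 3.1 and 2.2, one actuator with the recovery law synchronizes every network satisfying Assumption 2.1 with these delays by time $3.3$. The total window time is $3.3$, the minimum allowed by Lemma 2.3. If all nine delays are changed to $1.0$, then every gain-independent schedule needs three actuators.

## 4. Conclusion

For Lipschitz networks with generic constant link delays, recovery windows never need to overlap. One actuator erases the error history on a schedule determined by the graph and the delays, and its total window time can be brought arbitrarily close to the cyclic memory $H$. On the complete digraph with random delays, using $k=o(N)$ actuators costs $(N/k)^{(1+o(1))N^2}$ windows with high probability, whatever the control law.

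Several questions remain open. We do not know whether one actuator suffices for generic reciprocal delays, and we have not determined the switching cost on sparse graphs. General time-varying delays and impulse execution delays are also outside the present results.
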